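\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\eg}{eg}

\title{Efficient Allocation of Goods and Bads\\ up to $n-1$ Owned Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible goods and bads are to be allocated among $n$ agents with additive valuations. It is known that any benchmark allocation can be replaced by a discrete, fractionally Pareto-optimal (fPO) one in which each agent loses at most the value of one object. That object, however, may outweigh the agent's entire benchmark bundle. We ask how much must be lost when each agent counts only the objects that she \emph{owns} in the benchmark.

The answer is $n-1$ objects for all agents together. We give a polynomial-time algorithm that, for any discrete benchmark, finds a discrete fPO allocation that every agent weakly prefers to the benchmark after at most $n-1$ changes to it. Each change deletes a good from a bundle or adds a copy of a bad that is already there. A version for fractional benchmarks yields an fPO allocation that is egalitarian up to $n-1$ times the largest absolute value of an object to its holder in an egalitarian allocation. The number $n-1$ is tight for every $n$, even with only goods or only bads. If fPO is relaxed to ordinary Pareto-optimality, then a solution with no loss exists, but we show that keeping each agent's loss within $\gamma n$ owned objects is NP-hard, for some constant $\gamma>0$.
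\end{abstract}

\section{Introduction}
A group of $n$ agents with additive valuations has to divide some indivisible objects. An object may be a good for one agent and a bad for another. We have in mind a \emph{benchmark} allocation, such as the status quo, or an \emph{egalitarian} allocation (one that maximizes the smallest utility). We want an efficient allocation in which nobody is much worse off than in the benchmark.

Jacobovich and Segal-Halevi \cite{JS} achieve this by rounding a fractional allocation. Their output is \emph{fractionally Pareto-optimal} (fPO), and each agent loses at most the absolute value of one object. But this can be any object in the instance, and a single extreme valuation can make the guarantee empty.

For example, suppose Ann, Bob and Carl own $T$ objects each. Ann values all $3T$ objects at $1$. Bob and Carl value their own objects at $1$, and one of Ann's objects, a painting, at $7T$. Their other values are $0$. The status quo gives $T$ to everyone, and it is egalitarian, since Bob and Carl cannot both have the painting. The fractional egalitarian allocation gives Bob and Carl a part of the painting each, and everything else to Ann. However it is rounded, Bob or Carl ends up with nothing. He has lost less than one painting, but he has lost all $T$ of his own objects.

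It is natural to count an agent's loss in objects that she owns in the benchmark. This is what the scheduling algorithm of Lenstra, Shmoys and Tardos \cite{LST} achieves for bads: it first forbids all agent--object pairs of large absolute value, and so it loses one \emph{small} object. The forbidden pairs may admit Pareto improvements, so efficiency is given up. Our question is:
\begin{quote}
\emph{How many of their own objects must the agents be ready to lose, if the allocation has to be efficient?}
\end{quote}
We answer it as follows.
\begin{itemize}
\item A total of $n-1$ owned objects suffices for fPO, and the allocation can be found in polynomial time (Theorem~\ref{thm:main}). Here an owned good is counted at most once, while an owned bad may be counted repeatedly. With only goods, the statement is particularly simple: \emph{from every discrete allocation one can delete at most $n-1$ goods, so that what remains is weakly Pareto-dominated by a discrete fPO allocation of all the goods.}
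\item An egalitarian benchmark need not be given in the input. In polynomial time we find a discrete fPO allocation that gives everyone the egalitarian value minus at most $(n-1)\mu$, where $\mu$ is the largest absolute value of an object to its holder in an egalitarian allocation (Corollary~\ref{cor:egal}). In the example, everyone gets at least $T-2$.
\item In both results the number $n-1$ is optimal for every $n$, even with only goods or only bads (Theorem~\ref{thm:tight}).
\item With ordinary Pareto-optimality no loss is necessary. Nevertheless, unless $\mathrm{P}=\mathrm{NP}$, every polynomial-time algorithm makes some agent lose $\Omega(n)$ owned objects in the worst case, even if it is handed an egalitarian allocation (Theorem~\ref{thm:hard}).
\end{itemize}

The algorithm has three steps.
\begin{enumerate}
\item Add artificial goods, called \emph{vouchers}, which stand for the objects that the agents may lose. See Section~\ref{sub:vouchers}.
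\item Find prices and a fractional allocation in which each agent has almost one unit of money beyond what her benchmark utility requires. In this calculation no real object counts for more than one unit. The agents then hold fewer than $n$ vouchers. See Sections~\ref{sub:fractional} and~\ref{sub:count}.
\item Round the allocation so that each agent's spare unit covers her rounding loss, and the number of vouchers stays below $n$. See Section~\ref{sub:round}.
\end{enumerate}
Step 2 combines the flexible budgets of Nash bargaining \cite{Vaz} with the spending restrictions of Cole and Gkatzelis \cite{CG}. Step 3 adapts the rounding of Shchepin and Vakhania \cite{SV}. Section~\ref{sec:related} compares our results with earlier work.

\section{Preliminaries}
There is a set $A$ of $n\ge2$ agents and a set $O$ of $m\ge 1$ objects. Agent $i$ has a rational value $u_{io}$ for object $o$; the object is a \emph{good} for her if $u_{io}>0$ and a \emph{bad} if $u_{io}<0$. An instance has \emph{only goods} if all values are non-negative, and \emph{only bads} if all are negative. Running times are measured in the binary length of the input. We write $t_+=\max(t,0)$.

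An \emph{allocation} is a non-negative matrix $X$ with $\sum_i x_{io}=1$ for every $o$. It is \emph{discrete} if all its entries are $0$ or $1$. An object is \emph{shared} if two or more agents have a positive part of it. The \emph{consumption graph} of $X$ joins $i$ to $o$ whenever $x_{io}>0$. We put
\[
u_i(X)=\sum_o x_{io}u_{io},\qquad \eg(X)=\min_i u_i(X),\qquad \mu(X)=\max_{x_{io}>0}|u_{io}|.
\]
A discrete allocation is \emph{egalitarian} if it maximizes $\eg$ among discrete allocations.

A \emph{Pareto improvement} lowers no utility and raises at least one. A discrete allocation is \emph{Pareto-optimal} (PO) if it has no discrete Pareto improvement, and \emph{fPO} if it has no Pareto improvement at all. An allocation that maximizes $\sum_i\lambda_iu_i(\cdot)$ for some positive weights $\lambda_i$ is clearly fPO.

Fix a benchmark $X$, not necessarily discrete. Agent $i$ \emph{owns} $o$ if $x_{io}>0$. Let $C_i(k)$ be the largest total absolute value, for $i$, of a list of at most $k$ objects that she owns, in which no good is repeated. Explicitly,
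\[
C_i(k)=c_{i1}+\dots+c_{ik},
\]
where $c_{ij}$ is the larger of two numbers: the value of her $j$-th best owned good, and the absolute value of her worst owned bad. A missing good or bad counts as $0$. Thus $\mu(X)\ge c_{i1}\ge c_{i2}\ge\dots\ge0$. If $X$ is discrete, then $u_i(X)-C_i(k)$ is the lowest utility obtainable from her bundle by at most $k$ deletions of goods and duplications of bads.

\section{The Algorithm}
The input is an instance and a rational benchmark $X$. Let $T_i=u_i(X)$. After multiplying all values by a common denominator, we may assume that all $u_{io}$ and $T_i$ are integers.

\subsection{Adding vouchers}
\label{sub:vouchers}
For every agent $i$ and every $j=1,\dots,m+n$, create a voucher $(i,j)$. Its value to $i$ is
\[
\hat c_{ij}=\max(c_{ij},1/n),
\]
and its value to the other agents of $A$ is $0$. Let $V$ be the set of vouchers. We also add an agent $0\notin A$, the \emph{bank}, which values every voucher at $1$ and may not receive objects of $O$. We call the members of $A$ and $O$ \emph{real}.

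Given positive weights $\lambda=(\lambda_i)_{i\in A}$, set $\lambda_0=1$ and define the \emph{prices}
\[
p_o(\lambda)=\max_{i\in A}\lambda_iu_{io}\quad(o\in O),
\qquad
p_{(i,j)}(\lambda)=\max(1,\lambda_i\hat c_{ij}).
\]
An allocation $Y$ of the extended instance is \emph{supported} by $\lambda$ if $y_{io}>0$ implies $\lambda_iu_{io}=p_o(\lambda)$. In such an allocation, voucher $(i,j)$ is held only by $i$ and the bank.

The \emph{capped price} of a real object is $w_o=\min(p_o(\lambda),1)$. For a voucher we put $w_o=p_o(\lambda)$. The \emph{surplus} of a real agent $i$ is
\[
s_i=\sum_{o\in O\cup V}y_{io}w_o-\lambda_iT_i .
\]
If $Y$ is supported, then $w_o\le\lambda_iu_{io}$ for everything that $i$ holds. Hence a non-negative surplus implies that her bundle, vouchers included, is worth at least $T_i$ to her.

\subsection{Finding a fractional allocation with surpluses close to 1}
\label{sub:fractional}
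Without the caps, the equations $s_i=1$ would be the optimality conditions for minimizing the convex function $\sum_op_o(\lambda)-\sum_i(\lambda_iT_i+\ln\lambda_i)$. The caps spoil this convexity. We imitate them by multiplying the price of each expensive object by a discount factor, which we lower gradually. We also replace the logarithm by a piecewise-linear function, so that only linear programs are needed.

Put
\[
\eta=\frac1{n(m+1)},\qquad q=1+\eta,\qquad
B=\max_{i\in A}\Big(|T_i|+\sum_{o\in O\cup V}|u_{io}|\Big).
\]
Let $K$ be the least integer with $q^K>2B+n$, and let $I=[q^{-K},q^K]$. Let $g$ be the continuous function on $I$ with $g(1)=0$ and with slope $(1-\eta)q^{-k}$ on the piece $[q^k,q^{k+1}]$, for $-K\le k<K$. It is concave. If $\theta$ is the slope of a piece containing $t$, then
\begin{equation}
\label{eq:slope}
1-\eta\ \le\ t\theta\ \le\ 1-\eta^2 .
\end{equation}
For discount factors $\kappa_o\in(0,1]$, with $\kappa_o=1$ for all vouchers, define
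\[
F_\kappa(\lambda)=\sum_{o\in O\cup V}\kappa_o\,p_o(\lambda)-\sum_{i\in A}\big(\lambda_iT_i+g(\lambda_i)\big),\qquad\lambda\in I^n .
\]
This is a sum of maxima of affine functions, so it can be minimized by a linear program. Below, $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

\begin{algorithm}[h]
Set $\kappa_o:=1$ for all $o$, and let $\lambda$ be a minimizer of $F_\kappa$\;
\While{some $o\in O$ has $\kappa_o\,p_o(\lambda)>q$}{
  $\kappa_o:=\kappa_o/q$\;
  Let $\lambda'$ be a minimizer of $F_\kappa$\;
  $\lambda:=\lambda\vee\lambda'$\;
}
\Return{$\lambda$}\;
\caption{Discounting the expensive objects}
\label{alg:discount}
\end{algorithm}

The key point is that a discount never has to be undone, because the weights only grow. The proof is an instance of Topkis's monotonicity argument \cite{Top}.

\begin{lemma}
\label{lem:loop}
Algorithm~\ref{alg:discount} stops after at most $2Km$ iterations. At that point $\lambda$ minimizes $F_\kappa$, and $w_o\le\kappa_op_o(\lambda)\le w_o+\eta$ for all $o\in O$.
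\end{lemma}

\begin{proof}
We first show that $F_\kappa$ is submodular:
\begin{equation}
\label{eq:submod}
F_\kappa(\lambda\vee\lambda')+F_\kappa(\lambda\wedge\lambda')\le F_\kappa(\lambda)+F_\kappa(\lambda').
\end{equation}
Terms that depend on a single coordinate satisfy this with equality, so it suffices to consider $p_o$ for $o\in O$. If $o$ is a good for someone, then only positive values matter in the definition of $p_o$. In this case $p_o$ is non-decreasing, and
\[
p_o(\lambda\vee\lambda')=\max\big(p_o(\lambda),p_o(\lambda')\big),\qquad
p_o(\lambda\wedge\lambda')\le\min\big(p_o(\lambda),p_o(\lambda')\big).
\]
Otherwise, every term $\lambda_iu_{io}$ is non-increasing, and the same relations hold with $\vee$ and $\wedge$ exchanged. This proves \eqref{eq:submod}.

Consider an iteration that changes $\kappa$ to $\kappa'$ by discounting $o$, and suppose that $\lambda$ minimizes $F_\kappa$ at its start. Then $F_{\kappa'}=F_\kappa-\tau p_o$ for some $\tau>0$. Since the price of $o$ is positive, $p_o$ is non-decreasing. By \eqref{eq:submod} and the optimality of $\lambda$, we have $F_\kappa(\lambda\vee\lambda')\le F_\kappa(\lambda')$. Also $p_o(\lambda\vee\lambda')\ge p_o(\lambda')$. Therefore $F_{\kappa'}(\lambda\vee\lambda')\le F_{\kappa'}(\lambda')$, and the new weights minimize the new function.

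Right after $o$ is discounted we have $\kappa_op_o(\lambda)>1$, and raising the weights preserves this inequality. So, at all times,
\begin{equation}
\label{eq:inv}
\kappa_o=1\quad\text{or}\quad\kappa_op_o(\lambda)>1 .
\end{equation}
Since $p_o(\lambda)\le q^KB<q^{2K}$, no object is discounted more than $2K$ times.

At the end, $\kappa_op_o(\lambda)\le1+\eta$ for all $o\in O$. If $p_o(\lambda)\le1$, then $\kappa_o=1$ by \eqref{eq:inv}, and $\kappa_op_o(\lambda)=w_o$. If $p_o(\lambda)>1$, then $w_o=1$, and $\kappa_op_o(\lambda)>1$ by \eqref{eq:inv}.
\end{proof}

\begin{lemma}
\label{lem:frac}
For the weights $\lambda$ returned by Algorithm~\ref{alg:discount}, there is a supported allocation $Y$ such that
\begin{equation}
\label{eq:surplus}
s_i\le1-\eta^2\ \text{ for all } i\in A,\qquad s_i\ge1-\tfrac1n\ \text{ whenever }\lambda_i\le n .
\end{equation}
\end{lemma}

\begin{proof}
Extend $g$ to the real line as the minimum of its affine pieces. As $\lambda$ minimizes $F_\kappa$ on $I^n$, some subgradient $\xi$ of $F_\kappa$ at $\lambda$ has $\xi_i=0$ when $\lambda_i$ is in the interior of $I$, $\xi_i\ge0$ when $\lambda_i=q^{-K}$, and $\xi_i\le0$ when $\lambda_i=q^K$.

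A subgradient of a maximum of affine functions is a convex combination of the gradients of those attaining the maximum. For $p_o$, denote the coefficients of this combination by $y_{io}$. They form a supported allocation $Y$, and
\[
\xi_i=\sum_{o\in O\cup V}\kappa_oy_{io}u_{io}-T_i-\theta_i ,
\]
where $\theta_i$ is a convex combination of slopes of pieces containing $\lambda_i$. If $\lambda_i=q^{-K}$, then $\theta_i=(1-\eta)q^K>B$ and $\xi_i<0$, which is impossible. Hence $\xi_i\le0$ for all $i$, with equality if $\lambda_i<q^K$, and in particular if $\lambda_i\le n$.

Multiplying by $\lambda_i$ gives
\[
\sum_{o\in O\cup V}y_{io}\,\kappa_op_o(\lambda)-\lambda_iT_i=\lambda_i\xi_i+\lambda_i\theta_i .
\]
By \eqref{eq:slope}, the right-hand side is at most $1-\eta^2$, and it is at least $1-\eta$ if $\lambda_i\le n$. By Lemma~\ref{lem:loop}, the left-hand side lies between $s_i$ and $s_i+m\eta$. The claim follows, since $(m+1)\eta=1/n$.
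\end{proof}

Once $\lambda$ is known, the conditions of Lemma~\ref{lem:frac} are linear in $Y$. One more linear program therefore finds such an allocation.

\subsection{Counting the vouchers}
\label{sub:count}
Let $\nu=\sum_{i\in A}\sum_{o\in V}y_{io}$ be the amount of vouchers held by real agents.

\begin{lemma}
\label{lem:count}
Every supported allocation satisfies $\nu\le\sum_{i\in A}s_i$.
\end{lemma}

\begin{proof}
If $\lambda_i\hat c_{ij}>1$, then agent $i$ holds all of voucher $(i,j)$. Otherwise its price is $1$. Hence
\begin{equation}
\label{eq:sum}
\sum_{i\in A}s_i=\nu+\sum_{i,j}(\lambda_i\hat c_{ij}-1)_++\sum_{o\in O}w_o-\sum_{i\in A}\lambda_iT_i .
\end{equation}
For every real $o$ and $i$ we have $w_o\ge\min(\lambda_iu_{io},1)=\lambda_iu_{io}-(\lambda_iu_{io}-1)_+$. Multiplying by $x_{io}$ and summing,
\[
\sum_{o\in O}w_o\ \ge\ \sum_{i\in A}\lambda_iT_i-\sum_{i\in A}\sum_{o\in O}x_{io}(\lambda_iu_{io}-1)_+ .
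\]
Only goods owned by $i$ contribute to the inner sum. There are at most $m$ of them, and the $j$-th best has value at most $\hat c_{ij}$. So the inner sum is at most $\sum_j(\lambda_i\hat c_{ij}-1)_+$. Substituting in \eqref{eq:sum} proves the lemma.
\end{proof}

The cap bounds the positive prices. The next lemma shows that the negative prices are bounded as well.

\begin{lemma}
\label{lem:small}
In the allocation $Y$ of Lemma~\ref{lem:frac}, every real agent has $1-\frac1n\le s_i<1$, and every shared $o\in O\cup V$ has $|w_o|\le1$.
\end{lemma}

\begin{proof}
By \eqref{eq:surplus} and Lemma~\ref{lem:count}, $\nu<n$. An agent with $\lambda_i\hat c_{in}>1$ would hold her first $n$ vouchers entirely. Therefore $\lambda_i\hat c_{in}\le1$ for all $i\in A$. In particular $\lambda_i\le n$, so both bounds in \eqref{eq:surplus} apply to every agent.

A shared voucher is partly held by the bank, so its price is $1$. A real object with a non-negative price has $0\le w_o\le1$. A real object with a negative price is a bad for everyone. If $i$ owns it in $X$, then $|w_o|\le\lambda_i|u_{io}|\le\lambda_i\hat c_{in}\le1$.
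\end{proof}

\subsection{Rounding with unequal allowances}
\label{sub:round}
We round with respect to the capped prices. When $Y$ is replaced by $Z'$, we call $(y_{io}-z'_{io})w_o$ the \emph{loss} of agent $i$ on $o$. Put $d_i=1-s_i$ for $i\in A$, and $D=\sum_{i\in A}d_i$. By Lemma~\ref{lem:small}, all $d_i$ are positive and $D\le1$.

\begin{lemma}
\label{lem:round}
One can find in polynomial time a discrete allocation $Z'$ of the extended instance, using only edges of the consumption graph of $Y$, in which the total loss of each real agent $i$ is at most $1-d_i$, and the total loss of the bank is less than $D$.
\end{lemma}

\begin{proof}
We first make the consumption graph acyclic, at no loss to anyone. Give each object with $w_o=0$ to one of its holders. If there is a cycle $i_1,o_1,i_2,o_2,\dots,i_1$, move a fraction $t/w_{o_l}$ of each $o_l$ from $i_l$ to the next agent on the cycle; a negative fraction moves in the opposite direction. Each agent on the cycle gives and receives $t$ units of capped price. Increase $t$ until an edge disappears, and repeat. The numbers $y_{io}w_o$ undergo only additions and subtractions, so this takes polynomial time.

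Root the tree containing the bank at the bank, and every other tree at some agent. For $i\in A$, let $D_i$ be the sum of $d_k$ over the agents in the subtree of $i$, including $i$. An object with no children already belongs entirely to its parent. We claim that an object $o$ with a non-empty set $S$ of children can be assigned so that
\begin{itemize}
\item each child $k\in S$ loses at most $1-D_k$ on $o$, and
\item the parent loses less than $\sum_{k\in S}D_k$ on $o$.
\end{itemize}
Note that $|w_o|\le1$ by Lemma~\ref{lem:small}, and that $\sum_{k\in S}D_k\le1$.

Suppose $w_o>0$. If $y_{ko}w_o\le1-D_k$ for all $k\in S$, give $o$ to the parent. Otherwise, give it to a child $k$ with $y_{ko}w_o>1-D_k$. The other holders then lose $(1-y_{ko})w_o<D_k$ in total. This suffices for the parent, and also for every other child $k'$, since $D_k\le1-D_{k'}$.

Suppose $w_o<0$. Now only the recipient loses. If some child $k$ has $(1-y_{ko})|w_o|\le1-D_k$, give $o$ to her. Otherwise $y_{ko}|w_o|<D_k$ for all $k\in S$. Then give $o$ to the parent, who loses $\sum_{k\in S}y_{ko}|w_o|<\sum_{k\in S}D_k$. This proves the claim.

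A real agent $i$ thus loses at most $1-D_i$ on her parent object, if she has one, and at most $D_i-d_i$ on her child objects together. As $D_i\le 1$, her total loss is at most $1-d_i$. The bank has only child objects. It loses less than $D$ if one of them is shared, and it loses $0<D$ otherwise.
\end{proof}

The output $Z$ of the algorithm is the restriction of $Z'$ to the real objects.

\subsection{Efficiency and fairness of the output}

\begin{theorem}
\label{thm:main}
Given additive valuations of arbitrary signs and a benchmark allocation $X$, discrete or fractional, one can find in polynomial time a discrete fPO allocation $Z$ and non-negative integers $k_i$ such that
\[
\sum_{i\in A}k_i\le n-1
\qquad\text{and}\qquad
u_i(Z)\ge u_i(X)-C_i(k_i)\quad\text{for all }i\in A .
\]
\end{theorem}

\begin{proof}
Let $k_i$ be the number of vouchers that $i$ holds in $Z'$.

\emph{Efficiency.} Like $Y$, the allocation $Z'$ is supported by $\lambda$. So $Z$ gives each real object to an agent maximizing $\lambda_iu_{io}$, and it is fPO.

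\emph{Number of vouchers.} In both $Y$ and $Z'$, the bank holds only vouchers of price $1$. Its loss is therefore $\sum_ik_i-\nu$. By Lemmas~\ref{lem:round} and~\ref{lem:count},
\[
\sum_{i\in A}k_i<\nu+D\le\sum_{i\in A}s_i+\sum_{i\in A}(1-s_i)=n .
\]

\emph{Utilities.} Agent $i$ loses at most $1-d_i=s_i$ in the rounding, so her surplus in $Z'$ is non-negative. Hence her bundle in $Z'$ is worth at least $T_i$ to her. Her vouchers are worth at most $\sum_{j\le k_i}\hat c_{ij}\le C_i(k_i)+k_i/n$. Thus $u_i(Z)+C_i(k_i)>T_i-1$. As $u_i(Z)$, $C_i(k_i)$ and $T_i$ are integers, the required inequality follows.

\emph{Running time.} We have $K=O(nm\log(B+n))$, and we solve at most $2Km+2$ linear programs. The function $g$ has $2K$ pieces, and each $\kappa_o$ is $q^{-k}$ for some $k\le2K$, so the programs for $F_\kappa$ have polynomial size. Each coordinate of $\lambda$ is taken from a solution to one of them, so the program for $Y$ has polynomial size too.
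\end{proof}

In particular, some agent loses nothing, and more than half of the agents lose at most one owned object. Since fractional benchmarks are allowed, we can also compete with an egalitarian allocation without computing it.

\begin{corollary}
\label{cor:egal}
Given only the valuations, one can find in polynomial time a discrete fPO allocation $Z$ such that, for every allocation $X$,
\[
\eg(Z)\ge\eg(X)-(n-1)\,\mu(X).
\]
\end{corollary}

\begin{proof}
For each $t$ among the numbers $|u_{io}|$, maximize $\eg$ over the fractional allocations with $x_{io}=0$ whenever $|u_{io}|>t$. This is a linear program. If it is feasible, apply Theorem~\ref{thm:main} to an optimal solution $X^t$, obtaining $Z^t$ with $\eg(Z^t)\ge\eg(X^t)-(n-1)t$. Return the $Z^t$ with the largest $\eg(Z^t)$. Any allocation $X$ is feasible for $t=\mu(X)$, and for this $t$ we have $\eg(X^t)\ge\eg(X)$.
\end{proof}

\section{Lower Bounds}

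\subsection{Tightness for fractional Pareto-optimality}
One might hope to spread the $n-1$ objects evenly, so that nobody loses more than a constant number. In fact, a single agent may have to bear the whole loss.

\begin{theorem}
\label{thm:tight}
For every $n\ge2$ and rational $\delta\in(0,1)$, there is an instance with only goods, and one with only bads, with the following property. It has an egalitarian allocation $X$ with $\mu(X)=1$, and every discrete fPO allocation $Z$ satisfies
\[
\eg(Z)<\eg(X)-(n-1-\delta).
\]
Hence $n-1$ cannot be replaced by a smaller number in Theorem~\ref{thm:main} or in Corollary~\ref{cor:egal}.
\end{theorem}

\begin{proof}
One agent is called the \emph{hub}. In $X$, the hub has $T$ \emph{central} objects, and every other agent has $T$ \emph{private} objects. The absolute values are as follows. Each object has absolute value $1$ to its owner. A central object has absolute value $L$ to the other agents, and a private object has absolute value $\beta$ to the hub.

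\emph{Goods.} Take $T=n$, $\beta=\delta/n^2$ and $L=2/\beta$, and let all remaining values be $0$. The private objects together are worth less than $\delta$ to the hub. To get more than $n$, she needs all the central objects and some private object, whose owner is then left with less than $n$. So $X$ is egalitarian, with $\eg(X)=n$.

Let $Z$ be discrete and fPO; we must show that $\eg(Z)<1+\delta$. This holds if the hub has at most one central object. Otherwise, some other agent $i$ has no central object. If $i$ held one of her private objects, she could trade it to the hub for a fraction $\beta$ of a central object. The hub would be indifferent, and $i$ would gain $\beta L-1>0$. Hence $i$ holds none, and $u_i(Z)=0$.

\emph{Bads.} Take $L=T+n$ and $\beta=1/(L+1)$, and let all remaining values be $-L$. In any discrete allocation, either the hub holds all the central objects, or someone has utility at most $-L$. So $X$ is egalitarian, with $\eg(X)=-T$.

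Let $Z$ be discrete and fPO. If someone holds an object that she values at $-L$, then $\eg(Z)\le-T-n$. Otherwise, the hub holds all the central objects, and each private object is with its owner or with the hub. An owner holding a private object could trade it to the hub for a fraction $\beta$ of a central object. The hub would be indifferent, and the owner would gain $1-\beta L>0$. Hence the hub holds everything, and she loses $(n-1)T/(T+n+1)$. For large $T$ this exceeds $n-1-\delta$.
\end{proof}

The second example also shows why bads may be repeated in the definition of $C_i$. Keep just one central object. By the same argument, either some agent other than the hub loses at least $n$, or the hub loses almost $n-1$ times the value of the only object that she owns.

\subsection{Hardness for ordinary Pareto-optimality}
By repeated Pareto improvements, every discrete allocation can be turned into a PO allocation with no loss at all. Still, the loss in Corollary~\ref{cor:egal} is optimal for polynomial-time algorithms, up to a constant factor.

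\begin{theorem}
\label{thm:hard}
There is a constant $\gamma>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm solves the following problem: given an instance and an egalitarian allocation $X$, find a discrete PO allocation $Z$ with
\[
\eg(Z)\ge\eg(X)-\gamma\, n\,\mu(X).
\]
This holds for instances with only goods, and for instances with only bads.
\end{theorem}

\begin{proof}
There is a constant $\varepsilon_0\in(0,1)$ such that it is NP-hard to find, in a $3$-regular graph, an independent set of at least $1-\varepsilon_0$ times the maximum size \cite{AK}. Put $\varepsilon=\varepsilon_0/61$ and $\gamma=\varepsilon/8$. Consider a $3$-regular graph with $N$ vertices and edge set $E$, and let $J$ be a maximum independent set, so that $|J|\ge N/4$. We may assume that $N\ge52/\varepsilon$. Let $\sigma=1$ for goods and $\sigma=-1$ for bads.

\emph{The instance.} The agents are the vertices, a hub and an outsider, so $n=N+2$. Each vertex has one \emph{big object} of size $6N$, and $8N$ \emph{tokens} of size $1$. Each edge is an object of size $2N$. The big objects and the edges are called \emph{special}; there are $5N/2$ of them.
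\begin{itemize}
\item A vertex is \emph{eligible} for her big object, her tokens and her three edges. She values each at $\sigma$ times its size.
\item The hub is eligible for all these objects. With $\beta=7/(10N-5\sigma/2)$, she values a token at $\beta\sigma$, and a special object of size $r$ at $\beta(\sigma r-1)$.
\item The outsider alone is eligible for $7N$ further objects, and values each at $\sigma$.
\end{itemize}
All other values are $0$ if $\sigma=1$, and $-8N$ if $\sigma=-1$.

In $X$, each vertex has $7N$ of her tokens, the outsider has her $7N$ objects, and the hub has the rest. The hub's objects have total size $10N^2$, and $\beta$ is chosen so that every agent has utility $7\sigma N$. The allocation $X$ is egalitarian. Indeed, with goods the outsider cannot get more than $7N$; with bads, either she keeps all her objects or someone gets at most $-8N$. Moreover, $1/\beta\le2N$ and $\mu(X)\le5$, so $\gamma n\mu(X)\le\varepsilon N$.

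Let $Z$ be a solution to the problem, and put $\Delta_i=u_i(Z)-7\sigma N\ge-\varepsilon N$ for every agent $i$. In $Z$, every object is with an eligible agent. For goods this follows from PO, and for bads from $\Delta_i>-N$. For any discrete allocation $W$ that respects eligibility, let $f(W)$ be the number of special objects held by vertices. Comparing $W$ with $X$ object by object gives
\begin{equation}
\label{eq:welfare}
\sum_{v}\big(u_v(W)-7\sigma N\big)+\frac1\beta\big(u_{\mathrm{hub}}(W)-7\sigma N\big)=f(W).
\end{equation}

\emph{Few vertices gain much.} By \eqref{eq:welfare}, $\sum_v\Delta_v\le5N/2+2\varepsilon N^2$. Let $H$ be the set of vertices with $\Delta_v\ge N$. Since $\sum_v\Delta_v\ge|H|N-\varepsilon N^2$, we get
\[
|H|\le3\varepsilon N+5/2 .
\]
Every vertex outside $H$ has $|\Delta_v|<N$, so the size of her bundle is strictly between $6N$ and $8N$.

\emph{Pareto-optimality makes $f(Z)$ large.} Define $W$ as follows. The outsider and the vertices of $H$ keep their bundles from $Z$. Each vertex of $J\setminus H$ gets her big object. Each edge with both ends outside $H$ goes to an end that is not in $J$. Every vertex outside $H$ now has size at most $6N$; add her own tokens until her size is the same as in $Z$. The hub gets the rest. All agents except the hub have the same utility in $W$ as in $Z$. By \eqref{eq:welfare} and PO,
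\[
f(Z)\ge f(W)\ge|J|+|E|-4|H| .
\]

\emph{Extracting an independent set.} Let $S$ be the set of vertices outside $H$ that hold their big object in $Z$, and let $e$ be the number of edges with both ends in $S$. No vertex of $S$ holds an edge, as her size would be at least $8N$. Hence
\[
f(Z)\le|S|+|H|+|E|-e .
\]
Delete from $S$ one end of each of these $e$ edges. What remains is an independent set of size at least
\[
|S|-e\ \ge\ |J|-5|H|\ \ge\ |J|-15\varepsilon N-13\ \ge\ (1-61\varepsilon)|J| ,
\]
where the last step uses $N\le4|J|$ and $13\le\varepsilon N/4$. This set is computed from $Z$ in polynomial time, and $61\varepsilon=\varepsilon_0$.
\end{proof}

\subsection{Open questions}
\begin{itemize}
\item The running time in Theorem~\ref{thm:main} depends on the bit length of the values. Is there a strongly polynomial algorithm?
\item For PO allocations, what is the best constant between the $\gamma$ of Theorem~\ref{thm:hard} and $1$?
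\item With only bads, can a PO allocation whose largest cost is within a constant factor of the optimum be found in polynomial time?
\end{itemize}

\section{Related Work}
\label{sec:related}
Lenstra, Shmoys and Tardos \cite{LST} rounded a linear program for scheduling on unrelated machines, and Bez\'akov\'a and Dani \cite{BD} carried the method over to goods. When the pairs of large absolute value are forbidden in advance, such rounding yields the inequality of Corollary~\ref{cor:egal} with $1$ in place of $n-1$, but without efficiency. The enumeration of thresholds in that corollary follows their approach. Shchepin and Vakhania \cite{SV} reduced the rounding error for $n$ machines to $1-1/n$ of a job. Lemma~\ref{lem:round} is a version of their bound with mixed signs and unequal allowances.

Barman and Krishnamurthy \cite{BK} rounded market equilibria for goods while keeping fPO. Aziz, Moulin and Sandomirskiy \cite{AMS} obtained fPO with proportionality up to one object for goods and bads. Jacobovich and Segal-Halevi \cite{JS}, whose paper is our starting point, did the same for egalitarian and general benchmarks. In these works the loss is measured by an object that may lie outside the agent's benchmark bundle. We know of no earlier bound for fPO allocations in terms of owned objects. Neither type of guarantee implies the other, and the examples of Theorem~\ref{thm:tight} show that the number $1$ in theirs cannot be kept in ours.

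The number $n-1$ appears in several other relaxations. Sandomirskiy and Segal-Halevi \cite{SS} showed that every allocation is weakly dominated by a fractional fPO allocation with at most $n-1$ sharings. For goods, one can therefore match any benchmark by \emph{adding} $n-1$ copies to the outcome. Theorem~\ref{thm:main} instead \emph{removes} $n-1$ goods from the benchmark. It does not follow by removing the shared goods, since the agent who loses a share need not be the owner: deleting Ann's painting from the benchmark does nothing for Carl. Akrami et al.\ \cite{Akrami} obtained envy-freeness up to one chore and fPO by duplicating $n-1$ chores. Barman et al.\ \cite{EFR} proved that PO is compatible with envy-freeness up to $n-1$ reallocations. These last two results concern envy, and do not compare the outcome with a given benchmark.

De Keijzer et al.\ \cite{dK} proved that testing PO is coNP-complete. Aziz et al.\ \cite{ABLLM} studied the problem of finding a PO allocation that leaves nobody below her endowment, and showed that it is NP-hard even in restricted cases. These results concern solutions with no loss. Theorem~\ref{thm:hard} shows that hardness persists when every agent may lose a linear number of her own objects.

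Finally, our fractional step draws on two market models. In Vazirani's treatment of Nash bargaining \cite{Vaz}, each agent spends one unit beyond the cost of her disagreement utility. In the spending-restricted equilibria of Cole and Gkatzelis \cite{CG}, at most one unit is spent on each good. We impose both conditions approximately, for values of both signs, and use the vouchers to turn the resulting bound on money into an exact count of owned objects.

\end{document}
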